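# Sharp limits to tail estimation under random truncation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuous heavy-tailed variable with tail index $\gamma_F$ is right-truncated by an independent one with index $\gamma_G$. For $\gamma_F\le\gamma_G$, including the critical case of equality, we find the limit law of the product-limit estimators of intermediate tail probabilities and, under a von Mises condition, quantiles. We prove a matching local minimax bound. We then determine, under first-order regular variation only, how large $m/n$ must be for $m$ pairs subject to truncation to reproduce, in total variation, the high exceedances of $n$ censored pairs. The sharp level is $((\gamma_G+\gamma_F)/(\gamma_G-\gamma_F))^2$ if $\gamma_F<\gamma_G$. It is $(\log k)^2/\pi^2$ for asymptotically proportional tails, where $k\to\infty$ is the expected number of exceedances, and $k^{(\gamma_F-\gamma_G)/(2\gamma_G)+o(1)}$ if $\gamma_F>\gamma_G$.

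**AMS Subject Classifications:** 62G32, 62G20, 62B15, 62N01.

**Keywords:** Heavy-tailed distribution, truncation, censoring, lower bound, deficiency, Hardy inequality.

## 1 Introduction

The large values that matter most in insurance or reliability are often the ones that are recorded incompletely. Suppose that a variable $Y$ competes with an independent variable $T$, and that their cumulative distribution functions (cdfs) $F$ and $G$ are heavy-tailed with indices $\gamma_F$ and $\gamma_G$. Under right-censoring, one sees the smaller variable and knows which one it is. Tail inference from such data was developed by Beirlant *et al.* [3], Einmahl *et al.* [10] and Bladt and Rodionov [6], among others.

Under right-truncation, one sees both variables if $Y\le T$ and nothing otherwise. Gardes and Stupfler [12] began the study of extremes in this setting. They assume that $\gamma_F\le\gamma_G$ and
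$$\int dF/\bar G<\infty,\tag{1}$$
a condition of the type used by Woodroofe [18] and Stute and Wang [16]. Their tail probability and quantile estimators are asymptotically normal if $\gamma_F<\gamma_G$. If $\gamma_F=\gamma_G$, they obtain only a bound in probability. The later limit theorems of Worms and Worms [19] and Benchaira *et al.* [4] assume $\gamma_F<\gamma_G$.

This paper answers two questions suggested by [12]. The first is how far its Theorems 1 and 2 can be improved. We remove (1), find the correct rate in the critical case, and show that no estimator does better in the local minimax sense.

The second comes from the remark in [12] that truncation is a greater obstacle to tail analysis than censoring. We measure the gap for all procedures at once. If $\gamma_F<\gamma_G$, every method based on censored exceedances can be run on truncated data at the price of an explicit, optimal factor in sample size. If $\gamma_F\ge\gamma_G$, no constant factor suffices. The borderline in [12] therefore belongs to the data and not to a choice of estimator.

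The closest lower bounds known to us are those of van der Vaart [17] for fixed functionals under truncation and Drees [8] for extremes of complete data. Selection models were compared as experiments by Bayarri and DeGroot [2], and Hardy-type operators appear in the information calculus of Efron and Johnstone [9]. We use Le Cam's deficiency [14] and three known devices: normalizing by a truncated variance, adding noise to pass between Gaussian experiments (Hansen and Torgersen [13]), and passing between Gaussian variables and Poisson counts (Brown *et al.* [7]).

Section 2 sets up the model, Section 3 states the results and Section 4 gives examples. Section 5 contains the preliminary results and the main proofs. The preliminary results are proved in the Appendix.

## 2 Framework

By a *law* $(F,G)$ we mean two continuous cdfs on $[0,\infty)$, with left endpoints $y_0\le t_0$, whose survival functions are regularly varying with negative indices $-1/\gamma_F$ and $-1/\gamma_G$. Put $\kappa=\gamma_G/\gamma_F$ and $q(\alpha)=\inf\{y:\bar F(y)\le\alpha\}$. We shall refer to the following conditions.

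**(M)** $\gamma_F\le\gamma_G$.

**(V)** $F$ has a density $f$ near infinity, and $yf(y)/\bar F(y)\to1/\gamma_F$.

Let $(Y_i,T_i)$ be independent with distribution $F\otimes G$. The *truncated sample of size $m$* consists of the pairs $(Y_i^*,T_i^*)$, among the first $m$, for which $Y_i\le T_i$. Put $k(y)=n\bar F(y)\bar G(y)$, and let $z_m$ solve $m\bar F(z_m)\bar G(z_m)=1$. With $r(x)=\#\{j:Y_j^*\le x<T_j^*\}$, the estimators of [12] are
$$\widehat\Lambda(y)=\sum_{Y_i^*>y}\frac1{r(Y_i^*)},\qquad \widehat{\bar F}=1-e^{-\widehat\Lambda},\qquad \widehat q(\alpha)=\inf\{y:\widehat{\bar F}(y)\le\alpha\}.$$

A *perturbation* of $(F,G)$ is a sequence $(\mathcal N_n)$ of sets of laws $(F_1,G_1)$, with the same tail indices as $(F,G)$, such that $dF_1/dF\to1$ and $\bar G_1/\bar G\to1$ uniformly on $[0,\infty)$ and over $\mathcal N_n$.

Given thresholds $u_n$, write $k_n=k(u_n)$. The *censored exceedances* are the observations $(Y_i\wedge T_i,\mathbb I_{\{Y_i\le T_i\}})$, $i\le n$, with $Y_i\wedge T_i>u_n$. For $m=m_n\ge n$ and a set $\mathcal M_n$ of laws, the deficiency is
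$$\delta_n(\mathcal M_n)=\inf_\Psi\sup_{\mathcal M_n}d_{TV}\big(\Psi(\text{truncated sample of size }m),\ \text{censored exceedances}\big).$$
The infimum is over randomized maps that do not depend on the unknown law. We allow large, nonlocal sets $\mathcal M_n$:

**(U)** The ratio $\kappa$ stays in a compact subset of $(0,\infty)$, and there is $\eta_n\to0$ such that every law in $\mathcal M_n$ satisfies $\max\{\bar F(u_n),\bar G(u_n),1/k_n\}\le\eta_n$ and
$$\left|\log\frac{\bar F(s)}{\bar F(t)}-\kappa\log\frac{\bar G(s)}{\bar G(t)}\right|\le\eta_n\left(1+\log\frac{\bar G(s)}{\bar G(t)}\right),\qquad u_n\le s\le t.$$

By Potter's bounds [5, Theorem 1.5.6], every perturbation of a fixed law satisfies (U) if $u_n\to\infty$ and $k_n\to\infty$. No density or second-order condition is involved.

Finally, define the Hardy constant
$$H(y)=\sup\left\{\int_{u_n}^y\Big(\int_t^yh\,dF\Big)^2\frac{dG(t)}{\bar F(t)}\ :\ \int_{u_n}^yh^2\bar G\,dF\le1\right\},\qquad H_n=H(z_m).$$

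## 3 Main results

In the first two results the truncated sample has size $n$.

**Theorem 1.** *Assume (M), $y_n\to\infty$ and $k(y_n)\to\infty$. Let*
$$s_n^2=\frac1{n\bar F^2(y_n)}\int_{y_n}^{z_n}\frac{dF}{\bar G}.$$
*Then $s_n\to0$ and*
$$s_n^{-1}\big(\widehat{\bar F}(y_n)/\bar F(y_n)-1\big)\xrightarrow{d}\mathcal N(0,1).$$
*If (V) also holds and $y_n=q(\alpha_n)$, then $s_n^{-1}(\widehat q(\alpha_n)/q(\alpha_n)-1)\xrightarrow{d}\mathcal N(0,\gamma_F^2)$. Both convergences hold uniformly over any perturbation, with the same $s_n$.*

The rate in [12] is $v(y_n)\sqrt n$, which is $1/s_n$ with $z_n$ replaced by $\infty$. Section 4 shows that this difference matters when $\gamma_F=\gamma_G$. The condition $k(y_n)\to\infty$ is necessary: without it, $\widehat{\bar F}(y_n)=0$ with probability not tending to zero.

The next result shows that both the rate and the constant are optimal. Let $\Phi$ be the standard normal cdf.

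**Theorem 2.** *Assume (M), $y_n\to\infty$ and $k(y_n)\to\infty$, and let $x>0$. There is a perturbation $(\mathcal N_n)$ such that every sequence of estimators $E_n$ satisfies*
$$\limsup_{n\to\infty}\ \inf_{(F_1,G_1)\in\mathcal N_n}\mathbb P_{F_1,G_1}\big(|E_n/\bar F_1(y_n)-1|\le xs_n\big)\le2\Phi(x)-1.$$
*If (V) holds and $y_n=q(\alpha_n)$, the same is true for the quantile $q_1(\alpha_n)$ of $F_1$, with $x\gamma_Fs_n$ in place of $xs_n$.*

We now turn to arbitrary tail procedures.

**Theorem 3.** *Assume (U) and one of the following:*

*(i) for some $\varepsilon>0$, every law in $\mathcal M_n$ satisfies (M) and $m\ge(1+\varepsilon)n(1+H_n)$;*

*(ii) $n(1+H_n)/m\to0$ uniformly over $\mathcal M_n$.*

*Then $\delta_n(\mathcal M_n)\to0$. This is achieved by an explicit map that depends only on $u_n$, $\eta_n$ and $m/n$.*

Any estimator, test or confidence set based on the censored exceedances thus has a counterpart for truncated data with the same limit law, level or coverage. Censored observations below $u_n$ are not reproduced.

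**Theorem 4.** *Fix a law $(F,G)$. Let $u_n\to\infty$, $k_n\to\infty$ and $m\ge n$.*

*(i) If (M) holds and $m\le(1-\varepsilon)n(1+H_n)$ for some $\varepsilon>0$, then some perturbation has $\liminf\delta_n(\mathcal N_n)>0$. If moreover $\gamma_F<\gamma_G$, then some perturbation has $\delta_n(\mathcal N_n)\to1$.*

*(ii) If $\gamma_F>\gamma_G$ and $m/(nH_n)\to0$, then some perturbation has $\delta_n(\mathcal N_n)\to1$.*

Say that $m$ *suffices* if $\delta_n(\mathcal N_n)\to0$ for every perturbation of $(F,G)$.

**Corollary 1.** *Fix a law $(F,G)$. Let $u_n\to\infty$, $k_n\to\infty$ and $m\ge n$. In each row below, $m$ suffices if $\liminf a_n>a^*$ and does not suffice if $\limsup a_n<a^*$.*

| Case | $a_n$ | $a^*$ |
|---|---|---|
| $\gamma_F<\gamma_G$ | $m/n$ | $\big((\gamma_G+\gamma_F)/(\gamma_G-\gamma_F)\big)^2$ |
| $\bar F/\bar G$ has a limit in $(0,\infty)$ | $m/(n\log^2k_n)$ | $1/\pi^2$ |
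| $\gamma_F>\gamma_G$ | $\log(m/n)/\log k_n$ | $(\gamma_F-\gamma_G)/(2\gamma_G)$ |

*Whenever $\gamma_F=\gamma_G$, with or without (1), no $m=O(n)$ suffices.*

The lower bounds allow the size before truncation to be known. For $\gamma_F<\gamma_G$, Theorem 4 holds even if $G$ is known. The other lower bounds move a vanishing mass of $G$ towards $y_0$. None of them imposes a uniform second-order condition on the alternatives.

## 4 Examples

In the Burr model simulated in [12], a pair is retained with probability $p=\gamma_G/(\gamma_F+\gamma_G)$. The factor in Corollary 1 is then $(2p-1)^{-2}$. For $p=0.95,\ 0.9,\ 0.8,\ 0.7$, it is about $1.23,\ 1.56,\ 2.78,\ 6.25$. Merely replacing the discarded pairs would cost $1/p\le1.43$.

For the critical case, let $\bar G(y)=y^{-1/\gamma}$ and $\bar F(y)=y^{-1/\gamma}(\log y)^{-\beta}$ for large $y$. If $\beta>1$, then (1) holds and
$$nv^2(y_n)s_n^2=1-(1+o(1))\left(\frac{2\log y_n}{\gamma\log n}\right)^{\beta-1}.$$
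For $y_n=n^{\theta\gamma/2}$ with $0<\theta<1$, the error normalized as in [12] has limiting variance $1-\theta^{\beta-1}$, which can be any number in $(0,1)$. For $y_n=n^{\gamma/2}e^{-\sqrt{\log n}}$, the assumptions of [12, Theorem 1] hold and the limit is zero, so its rate is not sharp. If $\beta=0$, then (1) fails and $s_n^2=\log k(y_n)/(2k(y_n))$.

## 5 Proofs

### 5.1 Preliminary results

We work along a sequence of laws satisfying (U). Write $u=u_n$, $\eta=\eta_n$, $c=m/n$ and $z=z_m$. Constants $C$ do not depend on $n$. On $[u,\infty)$, put
$$S=\frac{\bar F}{F(u)},\qquad Q=nF(u)\bar G,\qquad \Omega(t)=\int_u^t\frac{dQ}S,\qquad W(t,y)=\int_t^y\frac{dS}Q,$$
where $dS$ and $dQ$ denote the *positive* measures with tails $S$ and $Q$. Then $k=SQ$, $ck(z)=1$, and for $u\le s\le t$,
$$e^{-\eta}\big(Q(t)/Q(s)\big)^{\kappa+\eta}\le S(t)/S(s)\le e^{\eta}\big(Q(t)/Q(s)\big)^{\kappa-\eta}.\tag2$$
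Define the quadratic forms
$$A(h)=\int_u^\infty h^2Q\,dS,\qquad B(h)=\int_u^\infty\Big(\int_t^\infty h\,dS\Big)^2d\Omega(t).$$
Then $H(y)$ is the supremum of $B(h)/A(h)$ over $h$ supported in $(u,y]$. By taking adjoints, it is also the norm of the kernel $W(s\vee t,y)$ on $L^2((u,y],d\Omega)$, and of the kernel $\Omega(s\wedge t)$ on $L^2((u,y],dS/Q)$. Muckenhoupt's inequality [15] states that
$$\sup_{u<t<y}\Omega(t)W(t,y)\le H(y)\le4\sup_{u<t<y}\Omega(t)W(t,y).\tag3$$

The first lemma collects consequences of (2) and (3).

**Lemma 1.** *Uniformly in $u\le t\le y$:*

*(i) $\int_t^\infty Q\,dS=\frac{\kappa}{1+\kappa}k(t)(1+O(\eta))$.*

*(ii) If $S(t)\ge2S(y)$, then $W(t,y)\ge S(t)/(2Q(t))$ and $W(t,y)\ge S(y)/(CQ(y))$. If $\kappa\ge1$ and $S(t)/S(y)\to\infty$, then $W(t,y)Q(y)/S(y)\to\infty$.*

*(iii) $W(t,y)\le2(1+H(y))S(t)/Q(t)$.*

The second evaluates the Hardy constant.

**Lemma 2.** *Let $\kappa\to\kappa_0$ and $\ell=\log(Q(u)/Q(y))\to\infty$.*

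*(i) For $\psi\in C_c^\infty(0,1)$ and any $t=t_n\ge u$, let $h=\psi'(S/S(t))/\sqrt{k(t)}$. Then $A(h)$ and $B(h)$ have limits $A_\psi$ and $B_\psi$ that do not depend on $(t_n)$, and $\sup_\psi B_\psi/A_\psi=4\kappa_0/(\kappa_0-1)^2\in(0,\infty]$.*

*(ii) If $\kappa_0>1$, then $H(y)\to4\kappa_0/(\kappa_0-1)^2$.*

*(iii) If $\kappa=1$, then $H(y)\to\infty$, and $H(y')\sim H(y)$ whenever $y'\le y$ and $Q(y')/Q(y)$ is bounded. If also $S/Q\sim S(u)/Q(u)$ uniformly on $[u,\infty)$, then $H(y)\sim4\ell^2/\pi^2$.*

*(iv) If $\kappa_0<1$, then $\log H(y)\sim(1-\kappa_0)\ell$ and $H(y)\le C\Omega(y)S(y)/Q(y)$.*

The third is a normal approximation whose constant does not depend on the dimension.

**Lemma 3.** *Let $X$ be a Poisson process with finite intensity $\mu$, and let $\varphi$ be bounded with values in $\mathbb R^d$. Suppose that $\Sigma=\int\varphi\varphi^\top d\mu$ has norm at most $1-\varepsilon_0<1$. If $Z\sim\mathcal N(0,\mathrm{Id}-\Sigma)$ is independent of $X$, then, with $C$ absolute,*
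$$d_{TV}\Big(\int\varphi\,d(X-\mu)+Z,\ \mathcal N(0,\mathrm{Id})\Big)\le C\varepsilon_0^{-3/2}\int\|\varphi\|^3d\mu.$$

The last lemma provides the alternatives for all our lower bounds. Fix $(F,G)$ and let $u\to\infty$. Call $h=h_n$ *admissible* if it vanishes on $[0,u]$, is constant near infinity, and satisfies $\sup|h|\to0$ and $a=\int h\,dF\ge0$. Set
$$dF_h=\frac{1-h}{1-a}\,dF,\qquad G_h=(1-a)G+aG^\circ,$$
where $G^\circ$ is the cdf of $Y$ given $F(Y)\le m^{-2}$.

**Lemma 4.** *Let $h_1,\dots,h_M$ be admissible, with $M$ fixed. Let $P_T$ and $P_C$ be the largest probabilities of identifying a uniformly chosen $j$ from, respectively, the truncated sample and the censored exceedances under $(F_{h_j},G_{h_j})$. These laws form a perturbation with $\delta_n\ge P_C-P_T$.*

*If the Gram matrix of the $h_j$ for the form $cA$ tends to that of vectors $\xi_j$, then $P_T$ tends to the corresponding probability for the distributions $\mathcal N(\xi_j,\mathrm{Id})$. The same holds for $P_C$ and the form $A+B$. Finally, $P_C\to1$ if $B(h_j-h_l)\to\infty$ for all $j\ne l$.*

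We also use three standard bounds.

- The distance $d_{TV}$ between a binomial distribution and the Poisson distribution with the same mean is at most the success probability [1].
- A $\mathcal N(\lambda,\lambda)$ variable rounded to the nearest integer is within $C/\sqrt\lambda$ of the Poisson$(\lambda)$ distribution. This is [11, Theorem 1.3] with the size-bias coupling that adds one.
- If $\Gamma\ge\varepsilon_0\mathrm{Id}$, then $d_{TV}(\mathcal N(a,\Gamma'),\mathcal N(b,\Gamma))\le C(\varepsilon_0)(\|a-b\|+\|\Gamma'-\Gamma\|_{HS})$, by Pinsker's inequality. Here $HS$ denotes the Hilbert–Schmidt norm.

### 5.2 Proofs of the main results

**Proof of Theorem 1.** Take $m=n$, $u=y_n$ and $\sigma^2=W(u,z)$, so that $s_n=\sigma/S(u)$. On $(u,z]$ we have $k\ge1$, and $k\to\infty$ uniformly where $S/S(u)$ is bounded away from zero. Hence $s_n^2=S(u)^{-2}\int_u^zS\,dS/k\to0$. Lemma 1(ii) gives
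$$S(z)=1/Q(z)=o(\sigma).\tag4$$

Let $\bar r=nF\bar G$, which is uniformly equivalent to $Q$. Given a retained pair with $Y_i=x$, the variable $r(x)-1$ is binomial with parameters $n-1$ and $\bar r(x)/n$. Thus $\mathbb Er^{-1}\le1/\bar r$, $\mathbb Er^{-2}\le2/\bar r^2$ and $\mathbb E(r-\bar r)^2\le\bar r+1$. On $(u,z]$, where $\bar r\ge1$, it follows that $\mathbb E|1/r-1/\bar r|\le2\bar r^{-3/2}$. Therefore
$$\mathbb E\sum_{u<Y_i^*\le z}\left|\frac1{r(Y_i^*)}-\frac1{\bar r(Y_i^*)}\right|\le C\int_u^z\frac{dS}{\sqrt Q}\le C\sigma\sqrt{S(u)}=o(\sigma).$$
Also $\mathbb E\widehat\Lambda(z)\le-\log F(z)=o(\sigma)$.

The sum $\sum_{u<Y_i^*\le z}1/\bar r(Y_i^*)$ consists of $n$ independent terms, uniformly $o(\sigma)$ by (4). Its mean is $\log(F(z)/F(u))$, and its variance is $(1+o(1))\sigma^2-O(S(u)^2/n)\sim\sigma^2$. Lindeberg's theorem yields $(\widehat\Lambda(u)+\log F(u))/\sigma\xrightarrow{d}\mathcal N(0,1)$. Exponentiating proves the first convergence.

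This argument uses only (U) and (M). By Lemma 1(ii), $s_n$ changes by a factor $1+o(1)$ under a perturbation, or when $y_n$ is replaced by an equivalent sequence. So the convergence is uniform over perturbations.

For quantiles, take $y=q(\alpha_n)(1+xs_n)$. By (V), $\bar F(y)/\alpha_n=1-(x/\gamma_F+o(1))s_n$, and this also holds along perturbed laws. Hence
$$\mathbb P(\widehat q(\alpha_n)\le y)=\mathbb P(\widehat{\bar F}(y)\le\alpha_n)\to\Phi(x/\gamma_F).\qquad\blacksquare$$

**Proof of Theorem 2.** Keep this notation, fix $x'>x$, and let $h_j=2jx'\,\mathbb I_{(u,z]}/(\sigma Q)$ for $1\le j\le M$. These functions are admissible by (4), and their Gram matrix for $A$ is that of the scalars $2jx'$. Lemma 4 gives $\lim P_T\le2\Phi(x')-1+1/M$.

Here $a_j=\int h_j\,dF=2jx's_n\bar F(u)$, so
$$\bar F_{h_j}(u)/\bar F(u)=1-(2jx'+o(1))s_n.$$
Below $u$ we have $F_{h_j}=F/(1-a_j)$. Under (V), the perturbed quantile is therefore $u\{1-(2jx'\gamma_F+o(1))s_n\}$.

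In both problems the $M$ target intervals are disjoint for large $n$. The average success probability of any estimator is then at most $P_T$. Let $M\to\infty$ and $x'\downarrow x$ sufficiently slowly with $n$. $\blacksquare$

**Proof of Theorem 3.** We construct a map and analyze it along an arbitrary sequence of laws from $\mathcal M_n$. In case (ii) take $\varepsilon=1$. Put $c'=c-1$, so that $c'\ge(1+\varepsilon)H_n$ and $c'\ge c/C$. Let $K=\lfloor\eta^{-1/5}\rfloor$. If any operation below is undefined, the output is arbitrary. The estimates will show that this has probability tending to zero.

*Step 1: reduction to a thinning problem.* At a cost of at most $2\eta$ in total variation, make the numbers of pairs with $T_i^*>u$ and of censored exceedances Poisson. The target then consists of independent Poisson processes on $(u,\infty)$, with intensities $Q\,dS$ (uncensored points) and $S\,dQ$ (censored points).

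Assign each $Y_i^*>u$ to a set $U$ with probability $1/c$, and otherwise to a set $X$. Let $\tau_1>\tau_2>\cdots$ be the $T_i^*$ with $Y_i^*\le u<T_i^*$, and put $R(t)=\#\{i:\tau_i>t\}$. Then $U$, $X$ and $\{\tau_i\}$ are independent Poisson processes with intensities $Q\,dS$, $c'Q\,dS$ and $c\,dQ$.

We output $U$ as the uncensored points. Keeping each $\tau_i$ independently with probability $p_i=S(\tau_i)/c$ would give the censored points exactly. It is thus enough to imitate this thinning, conditionally on $\mathcal G=\sigma(U,R)$, with total variation error $o_{\mathbb P}(1)$.

Let $k(z')=1/K$. Then $cQ(z\vee z')\ge1/(KS(u))\ge K^4/2$. A Poisson process divided by its mean is a reverse martingale, so Doob's inequality gives
$$\Delta:=\sup_{u\le t\le z\vee z'}\left|\frac{R(t)}{cQ(t)}-1\right|=O_{\mathbb P}(K^{-2}).\tag5$$
Let $U_j$ be the $j$th largest point of $U$. Since $k(u)\ge K^5$, Lemma 1(i) gives
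$$k(U_j)=(1+1/\kappa)\,j\,(1+O_{\mathbb P}(j^{-1/2})),\qquad j\in\{K,K^2,2K^2\}.\tag6$$
Put $w=U_K$ and $i_0=R(w)$. From now on, inequalities between $\mathcal G$-measurable quantities are asserted on an event of probability tending to one. In particular $w<z$, $k(w)\asymp K$ and $\Delta\le1/2$.

*Step 2: the points above $w$.* Here we extrapolate. Define $\widehat\kappa$ and $\widetilde p$ by
$$\left(\frac{R(U_{2K^2})}{R(U_{K^2})}\right)^{1+\widehat\kappa}=2,\qquad \widetilde p(i)=\frac{(1+1/\widehat\kappa)K^2\,i^{\widehat\kappa}}{R(U_{K^2})^{1+\widehat\kappa}}.$$
Keep each $\tau_i$ with $i\le i_0$ independently with probability $\widetilde p(i)$.

By (2), (5) and (6), $\widehat\kappa-\kappa=O_{\mathbb P}(1/K)$ and $\log(Q(U_{K^2})/Q(z'))=O_{\mathbb P}(\log K)$. Consequently
$$\widetilde p(i)=\frac{S(t)}c\Big(1+O_{\mathbb P}\Big(\frac{\log K}K\Big)\Big)$$
uniformly for $w\le t\le z'$ and $i\in\{R(t),R(t-)\}$. By monotonicity, $\sum_{i\le i_0}p_i=O_{\mathbb P}(K)$ and $\sum_{i\le R(z')}(p_i+\widetilde p(i))=O_{\mathbb P}(1/K)$. Hence
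$$\sum_{i\le i_0}\big(\sqrt{\widetilde p(i)}-\sqrt{p_i}\big)^2=O_{\mathbb P}(K^{-1}\log^2K).$$
All these probabilities are at most $1/2$, so the Hellinger distance between the two thinnings is $o_{\mathbb P}(1)$.

*Step 3: a covariance bound.* Let $I=\{i:i_0<i\le R(u)\}$ and $\nu_i=-\log(1-p_i)$. For $i\in I$ we shall imitate independent Poisson$(\nu_i)$ counts and keep $\tau_i$ when its count is positive. Define
$$\varphi_x=\frac1{c'(R(x)\vee1)}\left(\frac{\mathbb I_{\{\tau_i<x\}}}{\sqrt{\nu_i}}\right)_{i\in I},\qquad \zeta=\int_{(u,z]}\varphi\,d(X-\mu),\qquad\Sigma=\int\varphi\varphi^\top d\mu,$$
where $\mu=c'Q\,dS$ on $(u,z]$. Given $\mathcal G$, the vector $\zeta$ is centered with covariance $\Sigma$.

Let $\widehat\Omega(t)=\sum_{i\in I,\,\tau_i\le t}1/(cS(\tau_i))$. For $t\le w$, integration by parts gives $|\widehat\Omega-\Omega|\le\Delta(\Omega+2Q/S)$. By (2), $Q(t)/S(t)\le C\{\Omega(t)+Q(u)/S(u)\}$. Therefore, on $[u,z]$,
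$$\widehat\Omega(t)\le(1+C\Delta)\Omega(t)+C\Delta\frac{Q(u)}{S(u)},\qquad \widehat\Omega(t)W(t,z)\le C(1+H_n).\tag7$$
The second inequality uses (3) and Lemma 1(iii). Under either hypothesis of the theorem, Lemma 1(ii) now gives
$$\beta_n:=S(z)^2\widehat\Omega(w)\le C\,\frac{1+H_n}c\,\frac{S(z)}{Q(z)W(w,z)}=o_{\mathbb P}(1).\tag8$$

The norm of $\Sigma$ equals that of the kernel $\langle\varphi_x,\varphi_y\rangle$ on $L^2(\mu)$. This kernel is nonnegative and at most $(1+C\Delta)\widehat\Omega(x\wedge y)/(c'^2Q(x)Q(y))$. By (7), the kernel description of $H_n$, and Lemma 1(iii),
$$\|\Sigma\|\le\frac{(1+C\Delta)H_n+C\Delta\,Q(u)W(u,z)/S(u)}{c'}\le\frac1{1+\varepsilon}+C\Delta.\tag9$$

Next, $\|\varphi_x\|^2\le C\widehat\Omega(x)/(cQ(x))^2$. For $x\le w$ this is at most $C/(ck(x))$, by (7) and Lemma 1(ii). Since $Q\,dS\le|dk|$, we get $\int_u^w\|\varphi\|^3d\mu\le Ck(w)^{-1/2}$. On $(w,z]$ we have $\|\varphi_x\|^2\le C\beta_n$ and $\int_w^z\|\varphi\|^2d\mu\le C\widehat\Omega(w)W(w,z)/c\le C$. Hence
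$$\int(\|\varphi\|^3+\|\varphi\|^4)\,d\mu=o_{\mathbb P}(1).\tag{10}$$

*Step 4: estimating the $\nu_i$.* Put
$$\widehat p(t)=\sum_{x\in X,\ x>t}\frac1{c'(R(x)\vee1)},\qquad\widehat\nu_i=-\log(1-\widehat p(\tau_i)),\qquad e=\Big(\frac{\widehat\nu_i-\nu_i}{\sqrt{\nu_i}}\Big)_{i\in I}.$$
We claim that
$$\|e-\zeta\|+\sum_{x\in X,\ x>z}\|\varphi_x\|=o_{\mathbb P}(1).\tag{11}$$
Since $\mathbb E(R\vee1)^{-1}\le2/(cQ)$, we have $\mathbb E\widehat p(t)\le2S(t)/c$. The sum in (11) is at most $c\,\widehat p(z)\widehat\Omega(w)^{1/2}=O_{\mathbb P}(\sqrt{\beta_n})$. Further,
$$\widehat p(\tau_i)-p_i=\sqrt{\nu_i}\,\zeta_i+\Big(\widehat p(z)-\frac{S(z)}c\Big)+\frac1c\int_{\tau_i}^z\Big(\frac{cQ}R-1\Big)dS.$$
After division by $\sqrt{\nu_i}$, the middle term has norm $O_{\mathbb P}(\sqrt{\beta_n})$. By the Cauchy–Schwarz inequality, the last term has squared norm at most
$$\frac{R(u)}c\int_u^z\Big(\frac{cQ}R-1\Big)^2dS\le CQ(u)\int_u^z\Big(\frac R{cQ}-1\Big)^2dS.$$
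The right side has mean $CQ(u)W(u,z)/c\le CS(u)\to0$.

It remains to account for the logarithm. Apply Markov's inequality to $\widehat p$ at the points where $S=2^{-j}S(u)$, and use monotonicity. This shows that $\widehat p(\tau_i)\le\sqrt{p_i}$ for all $i$, with probability $1-O(\sqrt{S(u)})$. On this event, the logarithm adds to $e$ a vector of squared norm at most
$$4\sum_{i\in I}(\widehat p(\tau_i)-p_i)^2\le8\sum_{i\in I}\nu_i\zeta_i^2+o_{\mathbb P}(1).$$
The last sum has conditional mean at most $CR(u)W(u,z)/c^3\le CS(u)$. This proves (11).

*Step 5: block totals.* Sampling Poisson counts with estimated means would add sampling noise to estimation noise. We instead add only the variance that is missing, which (9) makes possible.

Let $\theta=K^{-1/4}$ and $i_j=\lfloor i_0(1+j\theta)^4\rfloor$. Divide $I$ into blocks $I_j=(i_{j-1},i_j]$, merging a final incomplete block with its predecessor. Note that $i_0\theta$ and $R(u)/i_0$ tend to infinity. Let $\lambda_j$ and $\widehat\lambda_j$ be the sums of $\nu_i$ and $\widehat\nu_i$ over $I_j$. Then $\lambda_j\ge|I_j|S(w)/c\ge K\theta(1+j\theta)^3/C$, so
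$$\sum_j\lambda_j^{-1/2}\le CK^{-1/2}\theta^{-3/2}=CK^{-1/8}.\tag{12}$$
Let $g_x$ have coordinates $\#\{i\in I_j:\tau_i<x\}/(c'(R(x)\vee1))$. Draw a vector
$$V\sim\mathcal N(\widehat\lambda,\widehat\Gamma),\qquad\widehat\Gamma=\mathrm{diag}(\widehat\lambda)-\sum_{x\in X}g_xg_x^\top,$$
and round its coordinates to the nearest integers $N_j$.

For the analysis, let $D=\mathrm{diag}(\lambda)$ and let $\Pi$ have entries $\Pi_{ji}=\sqrt{\nu_i/\lambda_j}\,\mathbb I_{\{i\in I_j\}}$. Its rows are orthonormal, $D^{-1/2}(\widehat\lambda-\lambda)=\Pi e$, and $D^{-1/2}g_x=\Pi\varphi_x$. By (9), (11) and (12),
$$\sum_j(\widehat\lambda_j/\lambda_j-1)^2=\sum_j(\Pi e)_j^2/\lambda_j=o_{\mathbb P}(1).\tag{13}$$
The conditional mean of $\|\int_{(u,z]}\varphi\varphi^\top d(X-\mu)\|_{HS}^2$ is $\int\|\varphi\|^4d\mu$. With (10), (11) and (13), this yields
$$\big\|D^{-1/2}\widehat\Gamma D^{-1/2}-(\mathrm{Id}-\Pi\Sigma\Pi^\top)\big\|_{HS}=o_{\mathbb P}(1).$$
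By (9), $\widehat\Gamma$ is positive definite with probability tending to one. The Gaussian comparison bound lets us replace $D^{-1/2}(V-\lambda)$ by $\Pi\zeta$ plus conditionally independent $\mathcal N(0,\mathrm{Id}-\Pi\Sigma\Pi^\top)$ noise. Lemma 3 and (10) then show that, given $\mathcal G$, the vector $V$ is within $o_{\mathbb P}(1)$ of $\mathcal N(\lambda,D)$. By (12) and the rounding bound, the $N_j$ are jointly within $o_{\mathbb P}(1)$ of independent Poisson$(\lambda_j)$ variables.

*Step 6: allocation within blocks.* Place $N_j$ balls independently in $I_j$ with probabilities $\widehat\nu_i/\widehat\lambda_j$. Keep $\tau_i$ if $i$ receives a ball. With Poisson totals and probabilities $\nu_i/\lambda_j$, this would be exactly the required thinning. It remains to compare the two allocations.

With probability tending to one, $N_j\le2\lambda_j$ and $\widehat\lambda_j\ge\lambda_j/2$ for all $j$. Bound the Kullback–Leibler divergence for each ball by its $\chi^2$ divergence. The total is at most
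$$\sum_j\frac{N_j\lambda_j}{\widehat\lambda_j^2}\sum_{i\in I_j}\nu_i\Big(\frac{\widehat\nu_i}{\nu_i}-\frac{\widehat\lambda_j}{\lambda_j}\Big)^2\le8\|(\mathrm{Id}-\Pi^\top\Pi)e\|^2.$$
By (11), it suffices to show that $J=\int\|(\mathrm{Id}-\Pi^\top\Pi)\varphi\|^2d\mu=o_{\mathbb P}(1)$.

Let $t_j^-\le t_j^+$ be the extreme values of $\tau_i$ over $I_j$. Put $d_j=\log(S(t_j^-)/S(t_j^+))$, which is bounded by (2) and (5). For $x\le z$, the $j$th block of $\varphi_x$ has squared norm at most $C|I_j|/(c^3Q(x)^2S(t_j^+))$, and it vanishes if $x\le t_j^-$. If $x>t_j^+$, it is proportional to $(\nu_i^{-1/2})$. Its distance from the line spanned by $(\nu_i^{1/2})$ is then at most $Cd_j$ times its norm. Hence
$$J\le C\sum_j\frac{|I_j|}{c^2S(t_j^+)}\big\{W(t_j^-,t_j^+)+d_j^2W(t_j^+,z)\big\}\le C\sum_j\frac{\theta d_j}{1+j\theta}.$$
Here we used $|I_j|\le CcQ(t_j^+)\theta/(1+j\theta)$, the bound $W(t_j^-,t_j^+)\le Cd_jS(t_j^+)/Q(t_j^+)$, and Lemma 1(iii).

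Over the blocks with $2^l\le1+j\theta<2^{l+1}$, the function $Q$ varies by a bounded factor, so these $d_j$ have sum at most $C$. Therefore $J\le C\theta\to0$. $\blacksquare$

**Proof of Theorem 4.** (i) The hypothesis implies $H_n\ge\varepsilon$ and $c\le CH_n$. By Lemma 2(ii)–(iii) and a diagonal argument, there is $y<z$ with $ck(y)\to\infty$ and $H(y)\sim H_n$.

The kernel $W(s\vee t,y)$ is bounded and nonnegative. It therefore has a nonnegative unit eigenfunction $\phi\in L^2(d\Omega)$ with eigenvalue $H(y)$. Set
$$h(x)=\frac{\mathbb I_{(u,y]}(x)}{H(y)Q(x)}\int_u^x\phi\,d\Omega.$$
Then $\int_t^yh\,dS=\phi(t)$, $B(h)=1$ and $A(h)=1/H(y)$. For $x\le y$, (3) and Lemma 1(ii) give $\Omega(x)\le2H_nQ(x)/S(x)$. Consequently
$$h(x)^2\le\frac{\Omega(x)}{H(y)^2Q(x)^2}\le\frac C{ck(y)}\to0,$$
so $h$ is admissible.

Apply Lemma 4 to $0$ and $h$. Along any subsequence on which $A(h)$ and $cA(h)$ converge, put $\sigma^2=\lim(A+B)(h)\in[1,1+1/\varepsilon]$. Then $\lim cA(h)\le(1-\varepsilon)\sigma^2$, and
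$$\liminf\delta_n\ge\Phi(\sigma/2)-\Phi(\sigma\sqrt{1-\varepsilon}/2).$$
This is bounded away from zero over the range of $\sigma$.

If $\kappa>1$, use Lemma 2(i)–(ii) to choose $\psi$ with $(\limsup c)A_\psi<A_\psi+B_\psi$. Choose $s_0>0$ below the support of $\psi$, and points $t_j\ge u$ with $S(t_j)=s_0^{j-1}S(u)$. For fixed $b$ and $M$, put
$$h_j=b\,\psi'(S/S(t_j))/\sqrt{k(t_j)},\qquad1\le j\le M.$$
These functions are admissible with $a=0$, so $G$ is unchanged. They are orthogonal for both $A$ and $B$.

For $M$ orthogonal Gaussian means of length $\sigma$, the optimal identification probability is $\mathbb P(\sigma+Z_1>\max_{2\le j\le M}Z_j)$, with $Z_j$ independent standard normal. Take $b^2=2(\log M)/L$, where $(\limsup c)A_\psi<L<A_\psi+B_\psi$. As $n\to\infty$ and then $M\to\infty$, we get $P_C\to1$ and $P_T\to0$. Let $M$ grow sufficiently slowly with $n$.

(ii) Take $h_j=j\theta_n\mathbb I_{(z,\infty)}$, where $\theta_n=(c/H_n)^{1/4}\to0$. Then $cA(h_j)\le j^2\theta_n^2\to0$. For $j\ne l$, Lemma 2(iv) gives
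$$B(h_j-h_l)\ge\theta_n^2S(z)^2\Omega(z)\ge\theta_n^2H_n/(Cc)\to\infty.$$
Thus $P_T\to1/M$ and $P_C\to1$. Again let $M$ grow slowly. $\blacksquare$

**Proof of Corollary 1.** Apply Lemma 2 with $y=z$ along any sequence of laws from a perturbation. Since $k(u)/k(z)=ck_n$, we have $\ell\sim\log(ck_n)/(1+\kappa)$. In the three rows, respectively,
$$1+H_n\to\Big(\frac{\kappa+1}{\kappa-1}\Big)^2,\qquad H_n\sim\frac{\log^2(ck_n)}{\pi^2},\qquad H_n=(ck_n)^{\frac{1-\kappa}{1+\kappa}+o(1)}.$$
Also $H_n\to\infty$ whenever $\kappa=1$. Compare $1+H_n$ with $c$ and use Theorems 3 and 4. $\blacksquare$

## Appendix – Proofs of preliminary results

**Proof of Lemma 1.** (i) By (2), $\int_t^\infty S\,dQ=k(t)(1+O(\eta))/(1+\kappa)$. Subtract this from $k(t)$.

(ii) The first bound follows from $Q\le Q(t)$ on $[t,y]$. The other two statements follow from (2), which gives
$$W(t,y)\ge\frac{S(y)}{CQ(y)}\int_1^{S(t)/S(y)}s^{-1/(\kappa-\eta)}ds.$$

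(iii) Let $Q(t')=Q(t)/2$. Then $W(t,t')\le2S(t)/Q(t)$ and $\Omega(t')\ge Q(t)/(2S(t))$. If $t'<y$, then (3) gives $W(t',y)\le2H(y)S(t)/Q(t)$. $\blacksquare$

**Proof of Lemma 2.** (i) We have $\int_x^\infty h\,dS=S(t)\psi(S(x)/S(t))/\sqrt{k(t)}$. With $\alpha=1/\kappa_0$, (2) gives the limits
$$A_\psi=\int_0^1\psi'(s)^2s^\alpha ds,\qquad B_\psi=\alpha\int_0^1\psi(s)^2s^{\alpha-2}ds.$$
Write $\psi(s)=s^{(1-\alpha)/2}\chi(\log s)$. Then $B_\psi=\alpha\int\chi^2$ and $A_\psi=\frac14(1-\alpha)^2\int\chi^2+\int\chi'^2$. Dilating $\chi$ gives the stated supremum.

(ii) By (2), uniformly in $t$,
$$\Omega(t)\le\frac{1+o(1)}{\kappa-1}\,\frac{Q(t)}{S(t)},\qquad W(t,\infty)\le\frac{\kappa+o(1)}{\kappa-1}\,\frac{S(t)}{Q(t)}.$$
The upper bound follows from (3), and the lower bound from (i) with $t=u$.

(iii) Divergence follows from (i). Splitting a test function at $y'$ gives
$$\sqrt{H(y')}\le\sqrt{H(y)}\le\sqrt{H(y')}+\sqrt{\Omega(y)W(y',y)}.$$
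Fix $L>1$ and let $Q(y'')=LQ(y)$. By (2), $W(y',y)\le CS(y)/Q(y)$, and
$$W(y'',y)\sim\frac{S(y)}{Q(y)}\log L,\qquad\Omega(y)-\Omega(y'')\sim\frac{Q(y)}{S(y)}\log L.$$
Since $\Omega(y'')\le H(y)/W(y'',y)$, we obtain $\Omega(y)W(y',y)\le CH(y)/\log L+C\log L$. Letting $n\to\infty$ and then $L\to\infty$ proves $H(y')\sim H(y)$.

In the proportional case, put $x(t)=\log(Q(u)/Q(t))$ and $b=S(u)/Q(u)$. Uniformly, $d\Omega=(1+o(1))\,dx/b$ and $W(t,y)=b\{\ell-x(t)+o(\ell)\}$. The kernel $\ell-x\vee x'$ on $L^2(0,\ell)$ has the positive eigenfunction $\cos(\pi x/(2\ell))$, so its norm is $4\ell^2/\pi^2$. The error terms contribute $o(\ell^2)$.

(iv) By (2), $\Omega(y)\le CQ(u)/S(u)$ and $W(u,y)\le CS(y)/Q(y)$. At the point $t$ where $Q(t)=Q(u)/2$, both $\Omega(t)$ and $W(t,y)$ attain these orders. By (3), $H(y)\asymp Q(u)S(y)/(S(u)Q(y))$ and $H(y)\le C\Omega(y)S(y)/Q(y)$. Now use (2). $\blacksquare$

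**Proof of Lemma 3.** We use Lindeberg's interpolation. For a Borel set $E$, put $g(x)=\mathbb P(x+Z\in E)$. The covariance of $Z$ is at least $\varepsilon_0\mathrm{Id}$. Differentiating the Gaussian density shows that the third derivative of $g$ in any unit direction is at most $C\varepsilon_0^{-3/2}$ in absolute value.

Let $V_s$ be the compensated Poisson integral of $\varphi$ with intensity $s\mu$, plus an independent $\mathcal N(0,(1-s)\Sigma)$ vector. Then
$$\frac d{ds}\mathbb Eg(V_s)=\mathbb E\int\Big\{g(V_s+\varphi)-g(V_s)-\varphi^\top\nabla g(V_s)-\tfrac12\varphi^\top\nabla^2g(V_s)\varphi\Big\}d\mu.$$
Apply Taylor's formula and integrate over $s\in[0,1]$. $\blacksquare$

**Proof of Lemma 4.** The laws form a perturbation because $\sup|h|\to0$, $a\to0$ and $\bar G^\circ/\bar G$ is bounded. Applying an optimal identification rule to simulated exceedances shows that $P_T\ge P_C-\delta_n$.

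In both experiments, record each discarded observation as a symbol $\varnothing$. Under $(F_h,G_h)$, a retained pair has distribution $(1-h(y))\,dF(y)\,dG(t)$ on $\{y\le t\}$, apart from a mass $O(m^{-2})$ due to $G^\circ$. Moving this mass to $\varnothing$ changes the distribution of the sample by $O(1/m)$. One observation then has density $1+g$ with respect to the unperturbed law, with $g=-h(y)$ on retained pairs.

The censored exceedances do not involve $G^\circ$. Their density is $1+g$, with $g=-h(t)$ at an uncensored point and $g=-\int_t^\infty h\,dF/\bar F(t)$ at a censored point.

In both cases $g(\varnothing)$ is determined by $\mathbb Eg=0$. The symbol $\varnothing$ has probability bounded away from zero, and off $\varnothing$ the function $g$ vanishes outside a set of probability $o(1)$. By the Cauchy–Schwarz inequality, $\varnothing$ contributes a fraction $o(1)$ of $\mathbb Eg^2$. Thus $g$ is linear in $h$, $\sup|g|\to0$, and
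$$m\,\mathbb Eg^2\sim cA(h)\quad\text{(truncation)},\qquad n\,\mathbb Eg^2\sim A(h)+B(h)\quad\text{(censoring)}.$$

If the Gram matrices converge, Taylor's formula and Lindeberg's theorem show that the likelihood ratios $L_j$ converge jointly in distribution to $\exp(\langle\xi_j,Z\rangle-\|\xi_j\|^2/2)$, with $Z$ standard normal. They and their limits have mean one, so they are uniformly integrable. The optimal probability $M^{-1}\mathbb E\max_jL_j$ therefore converges as stated.

Finally, the squared Hellinger distance between single censored observations under $h_j$ and $h_l$ is at least $B(h_j-h_l)/(Cn)$. If $B(h_j-h_l)\to\infty$ for all $j\ne l$, the distributions of the samples are pairwise asymptotically singular, and $P_C\to1$. $\blacksquare$
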